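# A Sharp Lower Bound on the Size of Tame Continuous Recurrent Neural Networks for Exact L₁ Norm Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Continuous recurrent neural networks that compute an L₁ norm estimator of $n$ parameters from $m$ observations typically use at least one neuron per observation. This paper studies how compact they can be. We allow arbitrary continuous o-minimal nonlinearities, including projections, products, powers and sigmoids. We require autonomous dynamics, ultimately bounded states, and global convergence of the output for every data vector. Size is the number of neurons plus the number of junctions that mix observations ahead of a nonlinearity or the output. If the estimator corrects $k$ outliers, the size is at least $n+k/2$. If the unconstrained estimator is always unique and an explicit integer attached to the design matrix is nonzero, the size is at least $(m+n)/2$. The second bound also holds for linear programs with $m$ inequalities that are uniquely solvable for every right-hand side. For unconstrained designs that repeat each row of an invertible matrix an odd number of times, a new globally stable network attains the bound. There the minimum is exactly half the size of Xia's compact network.**

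***Index Terms*—Compact recurrent neural networks, constrained LAD estimation, model complexity, lower bounds, topological degree.**

## I. Introduction

Consider the constrained least absolute deviation (LAD) problem

$$\min\ \|Dx-d\|_1\qquad\text{s.t.}\quad x\in\Omega, \tag{1}$$

where $D\in R^{m\times n}$ has rank $n\ge1$ and $\Omega\subset R^n$ is closed and convex with nonempty interior. This covers inequality, box and ellipsoidal constraints, once equality constraints have been eliminated. A network is designed for a given pair $(D,\Omega)$ and receives $d$ as its input.

Reducing the size of such networks has been a recurring goal [1]–[5]. The compact cooperative recurrent neural network (CRNN) of Xia [1] needs $m+n$ neurons when $\Omega$ is $R^n$ or a box. Only $n$ of them hold the estimate. The others hold multipliers, and they dominate when $m\gg n$. They can be removed by using a discontinuous subgradient flow [6], or by accepting the error of a Huber approximation [7]. The question is whether a network can be continuous and exact while its size stays independent of $m$. A local dimension count does not decide this, because generically the estimator is locally a linear function of only $n$ observations.

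The closest lower bounds concern other models. Ryu [8] and Malitsky and Tam [9] showed that a splitting method for $m$ monotone operators must store $m-1$ vectors. This bound assumes linear operations, one evaluation of each resolvent, and correctness for all monotone operators. Wagstaff *et al.* [11] showed that the feedforward sum architecture of [10] needs $m$ continuous sums to represent the maximum of $m$ numbers. That architecture has no feedback. With feedback, Bartunov *et al.* [12] obtain the median from one variable, but through a potential whose gradient is discontinuous. We know of no earlier bound that grows with $m$ and allows general nonlinear feedback.

For the networks defined in Section II-A, this paper proves three results.

1. If the estimator corrects any $k$ outliers, the size is at least $n+k/2$ (Theorem 1). For standard designs this is linear in $m$.
2. Under a uniqueness assumption and an explicit condition on $D$, the size is at least $(m+n)/2$ (Theorem 2). Under uniqueness alone, the same bound holds for linear programming (Corollary 1).
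3. For unconstrained designs that repeat each row of an invertible matrix an odd number of times, the minimum size is exactly $(m+n)/2$ (Theorem 3). In particular, it is $(m+1)/2$ for the median of an odd number of observations.

## II. The Size of an Exact Recurrent Neural Network

This section defines the model, compares it with existing networks, proves the lower bounds, and constructs a network of minimum size.

### A. Recurrent Neural Network Model

A network with state $u\in R^N$ and junction signals $v\in R^M$ has the following form.

*Junction equations*

$$v_j=\sum_{i=1}^m g_{ji}(u,v_1,\dots,v_{j-1},d_i),\qquad j=1,\dots,M \tag{2a}$$

*State equation*

$$\frac{du}{dt}=\sum_{i=1}^m f_i(u,v,d_i) \tag{2b}$$

*Output equation*

$$w=G(u,v). \tag{2c}$$

Its **size** is $S=N+M$. Each module may combine the whole state with one observation in an arbitrarily complicated way, at no cost. The sums feeding the integrators are also free. A junction is needed only when a signal depending directly on several observations enters a further nonlinearity or the output.

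The functions $g_{ji},f_i,G$ are everywhere defined, continuous and **tame**, meaning definable in one o-minimal expansion of the real field [13]. We may take all functions built from semialgebraic functions and the exponential [14]. These include projections onto polyhedra and ellipsoids, radial scalings, sigmoids and sign-power activations.

The network is **exact** if the following hold for every $d\in R^m$.

- **(A1)** Every initial state has a unique trajectory on $[0,\infty)$. Some bounded set, which may depend on $d$, eventually contains each trajectory.
- **(A2)** Along every trajectory, the distance from $w(t)$ to the solution set of (1) tends to zero.

Equilibria need not be unique or stable, and the state need not converge.

We use the following standard facts from [13].

- Sets defined from tame sets by first-order formulas are tame.
- Tame sets have finite $C^1$ cell decompositions. In particular, a tame function of one variable is $C^1$ outside a finite set.
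- A tame family of nonempty sets has a tame selection.
- A nonempty tame set $Y$ satisfies $\dim(\overline Y\setminus Y)<\dim Y$.
- If every fiber of a tame surjection $X\to Y$ has dimension $e$, then $\dim X=\dim Y+e$.

We also use the homotopy, excision and product properties of the Brouwer degree [15]. Write $[m]=\{1,\dots,m\}$, and let $\|r\|_0$ be the number of nonzero entries of $r$.

The first step replaces the dynamics by a system of equations.

**Proposition 1:** An exact network has $q:=S-n\ge0$. There are also a closed tame set $U\subset R^S$ with $\dim U\le q$ and continuous tame maps $\gamma_i:R^S\times R\to R^S$ such that

$$\Gamma(a,r)=\sum_{i=1}^m\gamma_i(a,r_i) \tag{3}$$

has the following properties.

(i) The zeros of $\Gamma(\cdot,0)$ lie in an open ball $\mathcal B$, and its degree on $\mathcal B$ is $\pm1$.

(ii) If $\Gamma(a,r)=0$ and $a\in U$, then $0$ minimizes $\|Dx-r\|_1$ over $R^n$.

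(iii) If $\Gamma(a,r)=0$ and $0$ is the unique minimizer of $\|Dx-r\|_1$ over $R^n$, then $a\in U$.

*Proof:* Fix $d$. Let $F(u)$ be the right side of (2b) after substituting (2a), and let $\varphi_t$ be its flow. We recall the classical argument that $F$ has degree $(-1)^N$ on large balls [15].

Let $B_0$ be an open ball that eventually contains each trajectory. By compactness, there is $T_0$ such that every point of $\overline B_0$ is carried into $B_0$ at some time in $[1,T_0]$. The set $K=\bigcup_{0\le t\le T_0}\varphi_t(\overline B_0)$ is therefore compact and forward invariant, and it absorbs each compact set in finite time. Take an open ball $B_1\supset K$ and a time $T$ with $\varphi_T(\overline B_1)\subset K$. No equilibrium or periodic orbit meets $\partial B_1$. Thus $(\varphi_t(u)-u)/t$ deforms $F$, without boundary zeros, into $(\varphi_T(u)-u)/T$, which has degree $(-1)^N$.

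Put $a=(u,v)$ and $e_j=v_j-\sum_i g_{ji}$, and let $\mathcal F(a,d)=(\sum_i f_i,\,e)$. The triangular change of variables $(u,v)\mapsto(u,e)$ is a homeomorphism of $R^S$. In the new variables, $\mathcal F$ has the form $(\tilde F(u,e),e)$ with $\tilde F(u,0)=F(u)$. The homotopy $(\tilde F(u,\theta e),e)$ keeps the zero set fixed. Hence $\mathcal F(\cdot,d)$ has bounded zero set and total degree $\pm1$. By (A2), $G(a)$ solves (1) at every zero.

Taking $d=Dx$ shows that the range of $G$ contains $\Omega$. By the fiber dimension formula, $S\ge n$ and some $x_0\in\operatorname{int}\Omega$ has $\dim G^{-1}(x_0)\le S-n$. Set

$$U=G^{-1}(x_0),\qquad \Gamma(a,r)=\mathcal F(a,Dx_0+r).$$

This gives (3) and (i). By convexity, the interior point $x_0$ solves (1) for $d=Dx_0+r$ exactly when $0$ minimizes $\|Dx-r\|_1$ over $R^n$. The same equivalence holds for unique solutions. This gives (ii) and (iii). ∎

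### B. Comparison

In the CRNN [1], the observation $d_i$ enters only the $i$th component of one projection term, and the state equations are linear in that term. The CRNN therefore has the form (2) with $M=0$. When $\Omega$ is $R^n$ or a box, its trajectories converge to a bounded set of equilibria with optimal output. It is then exact, with size $m+n$.

Table I compares the models on the designs of Theorem 3.

**TABLE I.** Networks for unconstrained designs with odd replication

| Model | Neurons | Continuous | Converges to the L₁ estimator |
|---|---|---|---|
| Subgradient flow | $n$ | No | Yes |
| Gradient flow of the Huber loss | $n$ | Yes | Not in general |
| CRNN [1] | $m+n$ | Yes | Yes |
| Network (12), of minimum size | $(m+n)/2$ | Yes | Yes |

Some charge for junctions is necessary. Without it, a feedforward circuit could compute the estimator $x^*(d)$ outright and drive $\dot x=x^*(d)-x$. Networks with time-varying gains or prescribed initial states fall outside the model.

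### C. Lower Bounds

The idea is as follows. At an equilibrium, certain zero residuals are *locked*, in the sense that their effect on the sum (3) lies outside a space of effects that the other residuals can cancel. We show that the locked set can change only a limited number of times as more residuals become nonzero. A degree argument then shows that exactness forces many changes.

In Lemmas 1–3, $\Gamma$ is any continuous tame map of the form (3), and $U$ is any closed tame set of dimension at most $q$. Let

$$Z=\{(a,r)\in U\times[-1,1]^m:\Gamma(a,r)=0\}.$$

*Local spans.* Let $L_i(a,s)$ be the span of the chords $\gamma_i(a,s')-\gamma_i(a,s)$, with $s'$ in a sufficiently small neighborhood of $s$. Call $s$ **regular** for $(i,a)$ if $0<|s|<1$ and, near $s$, the curve $\gamma_i(a,\cdot)$ is $C^1$ and $L_i(a,\cdot)$ is constant.

For each $(i,a)$, only finitely many $s\in[-1,1]$ are not regular. Indeed, $L_i(a,s')\subset L_i(a,s)$ for $s'$ near $s$, and the tame function $\dim L_i(a,\cdot)$ is locally constant outside a finite set. The components of the regular set are the *regular intervals*. On each of them $L_i$ is constant. It is spanned by the chords over any nondegenerate subinterval, and also by the derivatives there.

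Let $W_i^+(a)$ and $W_i^-(a)$ be the values of $L_i$ just to the right and left of $0$. For $z=(a,r)\in Z$, set

$$W_i=L_i(a,r_i),\qquad \nu_i=\partial_s\gamma_i(a,r_i)$$

if $r_i$ is regular, and set $W_i=\{0\}$, $\nu_i=0$ otherwise. For $J\subset[m]$, put

$$W_J=\sum_{i\in J}W_i,\qquad V_J=\operatorname{span}\{\nu_i:i\in J\}\subset W_J,\qquad \pi_J(z)=(a,(r_i)_{i\notin J}).$$

*Strata.* Partition $Z$ into finitely many connected tame $C^1$ manifolds, called strata, on each of which the following are constant for all $i$ and $J$:

- the sign of $r_i$, and whether $r_i$ is regular;
- the dimensions of $V_J$ and $W_J$;
- the truth of $W_i\subset V_J$, of $W_i^+\subset W_J$, and of $W_i^-\subset W_J$;
- the rank of $\pi_J$ restricted to the stratum.

We also require that a stratum $\sigma\ne\tau$ meeting $\overline\tau$ lies in $\overline\tau$. We then write $\sigma<\tau$, and have $\dim\sigma<\dim\tau$.

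Such a partition is built by downward induction on dimension. From the remaining closed set, remove a closed tame subset of smaller dimension. Choose it so that what is left is a manifold whose components have the listed properties and are each contained in, or disjoint from, every earlier stratum's closure. Take these components as strata and continue with the removed set.

*Levels and locked sets.* For a stratum $\tau$, define

$$\rho_\tau(J)=\dim\pi_J(\tau),\qquad \delta_\tau(J)=\rho_\tau(J)+\dim W_J,\qquad \ell(\tau)=\min_J\delta_\tau(J). \tag{4}$$

The **level** $\ell(\tau)$ is a nonnegative integer. Its form is modeled on the matroid union formula and on Hrushovski's predimension [16].

The number $\rho_\tau(J)$ is the rank, on $\tau$, of the differentials of $a$ and of the $r_i$ with $i\notin J$. Both terms of $\delta_\tau$ are therefore submodular. It follows that the union of all minimizers is a minimizer, which we denote by $J_\tau$. The **locked set** is

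$$P(\tau)=\{i:\ r_i=0\text{ on }\tau,\ \ W_i^+\not\subset W_{J_\tau},\ \ W_i^-\not\subset W_{J_\tau}\}. \tag{5}$$

**Lemma 1:** Let $(a,r)\in\tau$. Then

(a) $\ell(\tau)\le 2q+\|r\|_0-\dim\tau$;

(b) some $(a,\tilde r)\in Z$ has $\{i:\tilde r_i=0\}=P(\tau)$.

*Proof:* We first show that, for every $J$,

$$\ell(\tau)\le\rho_\tau(J)+\dim V_J. \tag{6}$$

Let $J'=\{i\in J:W_i\subset V_J\}$. Every index in $J\setminus J'$ is regular. At $z=(a,r)$, choose $I\subset J\setminus J'$ so that the $\nu_i$, $i\in I$, form a basis of $V_J/W_{J'}$.

Let $X$ be a connected neighborhood of $z$ in its fiber under $\pi_{J\setminus I}|_\tau$. It is a manifold by the constant rank theorem. On $X$, the coordinates $a$ and $r_I$ are constant, and each regular coordinate stays in one regular interval. Thus all $W_i$, and all $\nu_i$ with $i\in I$, are constant on $X$. The space $V_J$ contains $W_{J'}+\operatorname{span}\{\nu_i:i\in I\}$ and has the same dimension, so it too is constant on $X$.

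Suppose that some $r_i$ with $i\in J\setminus J'$ varied on $X$. The derivative of $\gamma_i(a,\cdot)$ would then lie in $V_J$ throughout an interval. This would give $W_i\subset V_J$, a contradiction. Hence $\pi_{J'}$ is constant on $X$, and

$$\rho_\tau(J')\le\rho_\tau(J\setminus I)\le\rho_\tau(J)+|I|.$$

Adding $\dim W_{J'}=\dim V_J-|I|$ proves (6).

(a) Put $\rho=\rho_\tau([m])\le q$. The fiber of $\tau$ over $a$ has dimension $\dim\tau-\rho$. On this fiber, the nonregular coordinates take finitely many values and so are locally constant. Differentiating $\Gamma=0$ along it gives $\sum_i\nu_i\dot r_i=0$. At most $\|r\|_0$ coordinates are regular, so

$$\dim\tau-\rho\le\|r\|_0-\dim V_{[m]}.$$

Now apply (6) with $J=[m]$.

(b) For $J=J_\tau$, inequality (6) gives $V_J=W_J$. Consider the change in $\Gamma(a,\cdot)$ as a function of the regular coordinates in $J$. Near $r$, this function is $C^1$ and takes values in $W_J$, and its derivative at $r$ is onto $W_J$. Small changes of these coordinates can therefore produce every small vector of $W_J$.

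Move each zero coordinate outside $P(\tau)$ slightly, to a side for which $W_i^\pm\subset W_J$. The total change in $\Gamma$ is a small vector of $W_J$. Cancel it with the regular coordinates in $J$, which remain nonzero and inside $(-1,1)$. ∎

**Lemma 2:** If $\sigma<\tau$, then $\ell(\sigma)\le\ell(\tau)$. If equality holds, then $P(\sigma)=P(\tau)$.

*Proof:* Put $J=J_\tau$. For $z=(a,r)\in\tau$, let $[\alpha_i(z),\beta_i(z)]$ be the closure of the regular interval containing $r_i$, or the single point $r_i$ if $r_i$ is not regular. Define

$$\Theta=\{(z,\alpha(z),\beta(z)):z\in\tau\},\qquad Y=\{(\pi_Jz,\alpha(z),\beta(z)):z\in\tau\}.$$

For each $a$ there are only finitely many possible endpoints. The projection $Y\to\pi_J(\tau)$ is thus finite-to-one, and $\dim Y=\rho_\tau(J)$.

The endpoints are bounded, so each $z'=(a',r')\in\sigma$ has a lift $(z',\alpha',\beta')\in\overline\Theta$. Choose the lifts tamely. On some nonempty open tame subset $\sigma_0$ of $\sigma$, the set $E=\{i:\alpha_i'=\beta_i'\}$ is constant. Put

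$$J'=J\setminus E,\qquad Y'=\{(\pi_Jz',\alpha',\beta'):z'\in\sigma_0\}\subset\overline Y.$$

Since $r_i'=\alpha_i'$ for $i\in E$, the set $\pi_{J'}(\sigma_0)$ is a coordinate projection of $Y'$. Hence

$$\rho_\sigma(J')\le\dim Y'\le\rho_\tau(J). \tag{7}$$

Fix $z'\in\sigma_0$, and take points $z^{(j)}\in\tau$ whose lifts converge to that of $z'$. After passing to a subsequence, $W_J(z^{(j)})$ converges to a subspace $W_\infty$ of the same dimension. Let $i\in J'$. By continuity, every chord of $\gamma_i(a',\cdot)$ over $(\alpha_i',\beta_i')$ lies in $W_\infty$. If $r_i'$ is regular, its regular interval overlaps $(\alpha_i',\beta_i')$, so $W_i(z')\subset W_\infty$. If it is not regular, this inclusion is trivial. Therefore

$$\dim W_{J'}|_\sigma\le\dim W_J|_\tau. \tag{8}$$

Adding (7) and (8) gives $\ell(\sigma)\le\delta_\sigma(J')\le\ell(\tau)$.

Now assume $\ell(\sigma)=\ell(\tau)$, so that (7) and (8) are equalities. Because $\dim(\overline Y\setminus Y)<\dim Y$, the set $Y\cap Y'$ is nonempty and has dimension $\rho_\tau(J)$. Any of its points gives $z=(a,r)\in\tau$ and $z'=(a,r')\in\sigma$, with the same $a$, such that

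$$r_i'=r_i\quad(i\notin J),\qquad r_i'\in[\alpha_i(z),\beta_i(z)]\quad(i\in[m]). \tag{9}$$

Thus $W_i(z')\subset W_i(z)$ for every $i$, with equality for $i\notin J$. Equality in (8) then yields

$$W_K(z')=W_K(z)\qquad\text{for all }K\supset J. \tag{10}$$

The set $T=\pi_J(\sigma)\cap\pi_J(\tau)$ contains a finite-to-one image of $Y\cap Y'$, so it has dimension $\rho_\tau(J)$. Also $\rho_\sigma(J)\le\rho_\sigma(J')=\rho_\tau(J)$. Hence $T$ has full dimension in both $\pi_J(\sigma)$ and $\pi_J(\tau)$. By constant rank, its preimage has nonempty interior in each of the two strata. For $K\supset J$, both $\rho_\sigma(K)$ and $\rho_\tau(K)$ therefore equal the dimension of the corresponding projection of $T$.

With (10), this gives $\delta_\sigma(K)=\delta_\tau(K)$ for all $K\supset J$. So $J$ minimizes $\delta_\sigma$ and no larger set does. Thus $J_\sigma=J$.

It remains to compare (5) at $z$ and $z'$, using (9).

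- If $r_i=0$, then $r_i'=0$. The two locking conditions agree by (10).
- If $r_i\neq0$ and $r_i'=0$, then $i\in J$ and $r_i$ lies in a regular interval with endpoint $0$. One of $W_i^\pm(a)$ equals $W_i(z)\subset W_J$, so $i$ belongs to neither locked set.
- If both are nonzero, $i$ belongs to neither locked set. ∎

**Lemma 3:** Let $k>2q$ be an integer, let $\eta>0$, and put $Z_k=\{(a,r)\in Z:\|r\|_0\le k\}$. There are a family $\mathcal P$ of subsets of $[m]$ and continuous functions $\mu_P\ge0$ on $R^S\times R^m$, $P\in\mathcal P$, such that

(a) each $P\in\mathcal P$ equals $\{i:r_i=0\}$ for some $(a,r)\in Z$;

(b) $\sum_P\mu_P\le1$, with equality on $Z_k$;

(c) at most $k$ of the $\mu_P$ are nonzero at any point;

(d) if $\mu_P(a,r)>0$, then $|r_i|<\eta$ for all $i\in P$.

*Proof:* The set $Z_k$ is closed and is a union of strata. Let $\mathcal P$ consist of their locked sets. Then (a) is Lemma 1(b).

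A chain of these strata has at most $k$ distinct locked sets. Otherwise there would be a chain $\tau_0<\dots<\tau_k$ whose locked sets are all distinct. Lemma 2 would give $\ell(\tau_k)\ge k$. But $\dim\tau_k\ge k$, so Lemma 1(a) gives $\ell(\tau_k)\le2q<k$.

For each stratum $\tau\subset Z_k$, let $O_\tau$ be the set of points whose distance from $\tau$ is smaller than $\eta$ and smaller than their distance from every stratum incomparable with $\tau$. This set is open and contains $\tau$. Incomparable strata have disjoint sets $O_\tau$.

Take a partition of unity subordinate to the $O_\tau$ and the complement of $Z_k$. Let $\mu_P$ be the sum of the functions attached to strata with locked set $P$. Then (b) holds. The strata active at any point form a chain, which gives (c). Property (d) holds because $r_i=0$ on $\tau$ for $i\in P(\tau)$. ∎

We say that $D$ **corrects $k$ outliers** if $0$ is the unique minimizer of $\|Dx-r\|_1$ over $R^n$ whenever $\|r\|_0\le k$.

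**Theorem 1:** If $D$ corrects $k$ outliers, every exact network (2) for problem (1) has size

$$S\ge n+\frac k2.$$

*Proof:* Take $\Gamma,U,\mathcal B,q$ from Proposition 1, and suppose $k>2q$. Fix $h\ne0$, put $b=Dh\neq0$, and define

$$\tilde\Gamma(a,r)=\sum_i\gamma_i(a,b_i|r_i|).$$

Choose $0<\varepsilon\le1/2$ so that $\tilde\Gamma\ne0$ on $\partial\mathcal B\times[-2\varepsilon,2\varepsilon]^m$. Apply Lemma 3 to $\tilde\Gamma$ and $U$, with $\eta=\varepsilon/m$.

If no $r_i$ vanishes, a small step from $0$ in direction $h$ decreases $\sum_i\big|(Dx)_i-b_i|r_i|\big|$. By Proposition 1(ii) and Lemma 3(a), every $P\in\mathcal P$ is therefore nonempty. Choose $i(P)\in P$, and define

$$\phi_i=\sum_{P:\,i(P)=i}\mu_P,\qquad i\in[m].$$

The vector $\phi$ has entries in $[0,1]$, and at most $k$ of them are nonzero.

For $0\le\theta\le1$, the map $(\tilde\Gamma(a,r),\ r-\theta\varepsilon\phi(a,r))$ has no zero on the boundary of $\mathcal B\times(-2\varepsilon,2\varepsilon)^m$. Its degree at $\theta=0$ is $\pm1$, so it has a zero at $\theta=1$.

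At that zero, $r=\varepsilon\phi$ has at most $k$ nonzero entries. Proposition 1(iii) gives $a\in U$. Hence $(a,r)\in Z_k$ and $\sum_i\phi_i=1$. Some $i$ then has $\phi_i\ge1/m$, so $r_i\ge\eta$. This contradicts Lemma 3(d). ∎

For the sharp bound, call $D$ **nondegenerate** if $\|Dx-d\|_1$ has a unique minimizer $x^*(d)$ over $R^n$ for every $d$. A *basis* is a set $B$ of $n$ row indices for which $D_B$ is invertible. Let $A=[m]\setminus B$, and for $\xi\in R^A$ let $\hat\xi\in R^m$ be its extension by zero. Define the integer

$$\kappa_B=\sum_{\substack{s\in\{-1,1\}^A\\ x^*(\hat s)=0}}\ \prod_{j\in A}s_j. \tag{11}$$

By the optimality conditions, $x^*(\hat s)=0$ exactly when $\|D_B^{-T}D_A^Ts\|_\infty\le1$.

**Theorem 2:** If $D$ is nondegenerate and $\kappa_B\neq0$ for some basis $B$, every exact network (2) for problem (1) has size

$$S\ge\frac{m+n}{2}.$$

*Proof:* Let $\Sigma=\{r:x^*(r)=0\}$. We use three properties.

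- **(P1)** $x^*$ is continuous, $x^*(0)=0$, and $x^*(d+Dh)=x^*(d)+h$.
- **(P2)** Membership in $\Sigma$ depends only on the signs of the entries.
- **(P3)** Every $r\in\Sigma$ has at least $n$ zero entries.

Continuity follows from uniqueness and local boundedness of the minimizer. Property (P2) follows from the subgradient condition. If (P3) failed, some $h\ne0$ would be orthogonal to all rows with $r_i=0$. The objective would be locally affine along $h$, contradicting uniqueness.

Take $\Gamma,U,\mathcal B,q$ from Proposition 1. Put $k=m-n$, and suppose $k>2q$. For $\xi\in R^A$, set

$$r(\xi)=\hat\xi-Dx^*(\hat\xi)\in\Sigma.$$

Since $D_B$ is invertible, $r_B(\xi)=0$ implies $r(\xi)=\hat\xi$. In particular, $r(\xi)\ne0$ for $\xi\ne0$.

Choose $\varepsilon>0$ so that $\|r(\xi)\|_\infty\le1$ and $\Gamma(a,r(\xi))\ne0$ whenever $\|\xi\|_\infty\le\varepsilon$ and $a\in\partial\mathcal B$. Apply Lemma 3 with

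$$\eta=\tfrac12\min_{\|\xi\|_\infty=\varepsilon}\|r(\xi)\|_\infty>0.$$

By Proposition 1(ii) and (P3), we have $Z=Z_k$, and every $P\in\mathcal P$ has at least $n$ elements. Define

$$\psi_i=\max\Big\{0,\ \frac1k-\sum_{P\ni i}\mu_P\Big\}.$$

Let $y^\theta(a,r)$, $0\le\theta\le2$, be the following deformation. For $0\le\theta\le1$, put $y_i^\theta=\max\{0,|r_i|-\theta\eta\}$. For $1\le\theta\le2$, move linearly from $y^1$ to $y^2=\psi$. On $Z$ it has two properties.

1. The vector $y^\theta$ has at least $n$ zero entries. In the first stage this is (P3). For the second stage, choose $P$ with $\mu_P\ge1/k$. Both $y^1$ and $\psi$ vanish on $P$.
2. If $|r_i|\ge2\eta$, then $\psi_i=1/k$ by Lemma 3(d). Thus $y_i^\theta\ge c:=\min\{\eta,1/k\}$ throughout.

On $Z$, the vector $(\mu_P)$ lies in a finite union of simplices of dimension at most $k-1$. Since $\psi$ is a piecewise affine function of this vector, $\psi_A(Z)$ has empty interior in the $k$-dimensional space $R^A$. Choose $p\notin\psi_A(Z)$ with $0<p_j<\min\{c,\varepsilon\}$ for all $j\in A$. On $\mathcal B\times(-\varepsilon,\varepsilon)^A$, consider

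$$H_\theta(a,\xi)=\big(\Gamma(a,r(\xi)),\ y_A^\theta(a,r(\xi))-p\big).$$

At any zero in the closure of this domain, $(a,r(\xi))\in Z$ by Proposition 1(iii). All $k$ entries of $y_A^\theta=p$ are positive, so the first property forces $y_B^\theta=0$. Then $\|y^\theta\|_\infty<c$, and the second property excludes $\|\xi\|_\infty=\varepsilon$. The choice of $\varepsilon$ excludes $a\in\partial\mathcal B$. The degree of $H_\theta$ is therefore constant. It equals zero, since $H_2$ has no zeros.

We now compute the degree of $H_0$ directly. By (P3), the equations $|r_j(\xi)|=p_j$, $j\in A$, force $r_B(\xi)=0$, and hence $r(\xi)=\hat\xi$. By (P2), their solutions are exactly the points $\xi_j=s_jp_j$ with $x^*(\hat s)=0$.

Near such a point, $r(\xi)=\hat\xi$, again by (P2). There the second component of $H_0$ is $(s_j\xi_j-p_j)_{j\in A}$, which has local degree $\prod_js_j$. The degree of $\Gamma(\cdot,r(\xi))$ on $\mathcal B$ has the same value $\pm1$ for all $\xi$ in the cube. Excision and the product property give

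$$\deg H_0=\pm\kappa_B\ne0,$$

a contradiction. Hence $m-n\le2(S-n)$. ∎

**Corollary 1:** Suppose that the linear program $\min\{c^Tx:Dx\le d\}$, with $D\in R^{m\times n}$, has a unique solution for every $d\in R^m$. Every network (2) satisfying (A1) and (A2) for this program has size at least $(m+n)/2$.

*Proof:* Now let $x^*(d)$ denote the solution of the program. It is linear on each of finitely many closed cones covering $R^m$, one for each dual feasible basis. It is therefore continuous, and the rest of (P1) is immediate. Feasibility and optimality of $0$ depend only on the signs of the data, which gives (P2). A unique solution is a vertex, which gives (P3).

The proof of Proposition 1 applies with $\Omega=R^n$. It shows that a zero $(a,r)$ of $\Gamma$ has $a\in U$ exactly when $x^*(r)=0$. The proof of Theorem 2 uses only this, property (i), and (P1)–(P3). For a dual feasible basis $B$, the only sign vector with $x^*(\hat s)=0$ is $s=(1,\dots,1)$. Hence $\kappa_B=1$. ∎

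### D. A Network of Minimum Size and Its Global Convergence

We first treat the median $x^*$ of $m=2k-1$ observations. Let $g(s)=\min\{1,\max\{0,s\}\}$, and put

$$b_i^\pm=g(\pm(d_i-x)),\qquad p_j^\pm=\sum_{i=1}^m(b_i^\pm)^j,\qquad \Psi(x,d)=e_k(b^+)-e_k(b^-),$$

where $e_k$ is the $k$th elementary symmetric polynomial. The term $e_k(b^+)$ is positive exactly when at least $k$ observations exceed $x$, that is, when $x<x^*$. The symmetric statement holds for $e_k(b^-)$. Thus $\Psi$ has the sign of $x^*-x$.

Storing power sums is a known way to encode a multiset [10]. The saving here comes from the fact that the higher power sums enter $e_k$ linearly and need not be stored. By Newton's identities, $e_k$ is a linear combination of products of power sums whose indices add up to $k$. Apart from $p_{k/2}^2$, no such product has two factors of index at least $k/2$. Hence

$$e_k=A_0+\sum_{k/2\le j\le k}A_jp_j+c\,p_{k/2}^2,$$

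where $A_0$ and the $A_j$ are polynomials in the power sums of index below $k/2$. The last term is present only for even $k$.

Let $Q(x,d)$ list the values $p_j^+$ and $p_j^-$ for $1\le j<k/2$, followed by $p_{k/2}^++p_{k/2}^-$ if $k$ is even. In either case $Q$ has exactly $k-1$ entries, all in $[0,m]$. Introduce corresponding neurons $y=(y^+,y^-,y_0)$, and let $\bar y$ be $y$ clipped entrywise to $[0,m]$. The network is as follows.

*State equation*

$$\frac{dy}{dt}=\lambda\,(Q(x,d)-y) \tag{12a}$$

$$\begin{aligned}\frac{dx}{dt}={}&A_0(\bar y^+)-A_0(\bar y^-)+\sum_{k/2\le j\le k}\big[A_j(\bar y^+)p_j^+-A_j(\bar y^-)p_j^-\big]\\&+c\,\bar y_0\,(p_{k/2}^+-p_{k/2}^-)\end{aligned} \tag{12b}$$

*Output equation*

$$w=x.$$

For odd $k$, both $y_0$ and the last term are omitted. The network has the form (2) with $M=0$ and $N=k=(m+1)/2$. It is semialgebraic and globally Lipschitz.

When $y=Q(x,d)$, the right side of (12b) equals $\Psi$. All polynomial arguments are bounded, so there is $L\ge1$, depending only on $m$, such that

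$$|\dot x-\Psi|\le L\|y-Q\|_1,\qquad \|Q(x,d)-Q(x',d)\|_1\le L|x-x'|. \tag{13}$$

Choose the gain $\lambda>3L^2$.

**Theorem 3:** Let $D$ consist of the rows of an invertible matrix $H\in R^{n\times n}$, with the $j$th row repeated an odd number $m_j$ of times. Suppose that $\Omega=R^n$, or that $H=I$ and $\Omega$ is a box with nonempty interior. The minimum size of an exact network (2) for problem (1) is then $(m+n)/2$. It is attained by a globally Lipschitz network without junctions that has, for every $d$, a unique and globally asymptotically stable equilibrium.

*Proof:* First consider (12). Put $\zeta=y-Q(x,d)$. By (13) and the sign of $\Psi$, the following hold for almost all times:

$$\frac d{dt}\|\zeta\|_1\le-\lambda\|\zeta\|_1+L\big(|\Psi|+L\|\zeta\|_1\big),$$

$$\frac d{dt}|x-x^*|\le-|\Psi|+L\|\zeta\|_1.$$

The Lipschitz function $V=\|\zeta\|_1+2L|x-x^*|$ therefore satisfies

$$\frac{dV}{dt}\le-(\lambda-3L^2)\|\zeta\|_1-L|\Psi|.$$

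The function $V$ is radially unbounded and vanishes only at the equilibrium $(x^*,Q(x^*,d))$. The right side is continuous and is negative at every other point. This equilibrium is thus globally asymptotically stable, including when observations are tied.

For the stated design, the objective separates in the coordinates of $Hx$. Each optimal coordinate is the unique median of its group, so $D$ is nondegenerate. Use one copy of (12) for each group. At the output, apply $H^{-1}$, or clip to the box in the second case. This gives an exact network with $\sum_j(m_j+1)/2=(m+n)/2$ neurons.

For the lower bound, let $B$ contain one copy of each row, and write $m_j=2h_j+1$. Then $x^*(\hat s)=0$ exactly when each group has $h_j$ positive and $h_j$ negative signs. Hence

$$\kappa_B=\prod_{j=1}^n(-1)^{h_j}\binom{2h_j}{h_j}\ne0,$$

and Theorem 2 applies. ∎

## III. Illustrative Examples

*Example 1 (three sensors):* For the median of three observations, let $c_i=\min\{1,\max\{-1,d_i-x\}\}$. Network (12) becomes

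$$\dot y=\lambda\Big(\sum_{i=1}^3|c_i|-y\Big),\qquad \dot x=\frac12\sum_{i=1}^3c_i\,(\bar y-|c_i|).$$

Here (13) holds with $L=3$, so any $\lambda>27$ suffices. This network has two neurons, while the CRNN has four. No exact network has size one.

*Example 2 (perturbed designs):* For the basis used in Theorem 3, every entry of $D_B^{-T}D_A^Ts$ is an even integer. The tests defining (11) are therefore unchanged by a small perturbation of $D$. The lower bound $(m+n)/2$ holds for all nondegenerate matrices sufficiently close to these designs, and for every $\Omega$ allowed in (1). When $\Omega$ is $R^n$ or a box, the CRNN is within a factor of two of the minimum size for all these matrices.

*Example 3 (regression):* Suppose that $\|Dh\|_\infty\le\beta\|Dh\|_1$ for all $h$. If $\|r\|_0\le k$, then

$$\|Dh-r\|_1-\|r\|_1\ge(1-2k\beta)\|Dh\|_1.$$

Thus $D$ corrects $k$ outliers whenever $k<1/(2\beta)$, and Theorem 1 gives

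$$S\ge n+\frac1{4\beta}-\frac12.$$

For polynomial fitting of fixed degree on equally spaced points, $\beta=O(1/m)$. The size must then grow linearly in $m$, although $n$ is fixed.

For random designs, Dwork *et al.* [17] showed that a matrix with independent standard Gaussian entries corrects $\lfloor m/5\rfloor$ outliers with high probability, provided $m/n$ exceeds a suitable constant. For such a matrix, every exact network has $S\ge n+m/10-1/2$.

## IV. Conclusion

Among continuous tame networks with ultimately bounded states, exact global L₁ estimation costs at least half a neuron or junction for each outlier that the estimator corrects. Under the conditions of Theorem 2, the size is at least $(m+n)/2$, and the same bound holds for linear programs that are uniquely solvable for every right-hand side. For the replicated designs of Theorem 3, this is the exact minimum.

The minimum for a general design matrix is not determined here. The network attaining the bound uses products of signals, and no advantage in speed or operation count is claimed for it. Whether piecewise linear modules can attain the same size is left open.
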